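\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\spark}{spark}

\title{Identifying Discrete Choice Demand Models with Sparse Market--Product Shocks: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Lu and Shimizu showed that sparse demand shocks can take the place of instruments in random-coefficients logit demand: a spark condition makes preferences and shocks locally identified from market shares. We give a simpler proof of their theorem. The mean value theorem turns the comparison of two solutions into an exact linear equation, and the spark condition holds for that equation because nonzero determinants stay nonzero under small perturbations. No remainder estimate, sequence, or compactness argument is needed. The same proof shows that their condition requires closeness only in the nonlinear parameters, and that local identification tolerates twice as many active shocks.

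\medskip
\noindent\textbf{Keywords:} Demand Estimation, Sparsity, Local Identification, Spark

\noindent\textbf{JEL Codes:} C1, C3, D1
\end{abstract}

\section{Introduction}

Elasticities and pricing counterfactuals computed from aggregate sales are informative only if the data can tell consumer tastes apart from unobserved demand shocks. In the model of Berry, Levinsohn, and Pakes (1995), hereafter BLP, each product has its own shock, so shares alone cannot do this. The usual remedy is a set of excluded instruments.

Lu and Shimizu (2025) propose a different remedy, which is to allow only a few products a nonzero shock. Their main theoretical result, Theorem~2 of their paper, states that this restriction identifies the random-coefficients model locally when a certain Jacobian matrix has large enough spark. Their proof linearizes the model at the truth and removes the linearization error by a limiting argument.

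We prove the same theorem without making that error in the first place. The difference between any nearby solution and the truth satisfies an \emph{exact} linear equation whose matrix is close to the Jacobian. That matrix inherits the spark condition, so the difference is zero. The complete proof is the two paragraphs of Appendix~\ref{app:rc}.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:id} states the results and compares the two arguments, and Section~\ref{sec:conclusion} closes the paper.

\subsection{Related Literature}

Theorems~\ref{thm:logit} and~\ref{thm:rc} below are due to Lu and Shimizu (2025), and theirs is the only earlier proof of Theorem~\ref{thm:rc} that we know of. The linear uniqueness argument behind both theorems comes from Gorodnitsky and Rao (1997) and Donoho and Elad (2003).

Our tools are classical. Applying the mean value theorem row by row and then using continuity of a determinant is a textbook proof that a map with nonsingular Jacobian is locally one-to-one (Apostol, 1974, Chapter~13). Mean value expansions are also standard in local identification (Rothenberg, 1971), and Feliu, M\"uller, and Regensburger (2019) study injectivity of maps through classes of matrices in general. The openness of spark conditions is well known; see Alexeev, Cahill, and Mixon (2012) for full spark. Our contribution is to observe that these facts give the demand theorem directly.

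Related ideas appear in nonlinear sparse recovery. Xu, Wang, Cai, and Tang (2013) correct sparse measurement errors under conditions on the Jacobians near the true state, and Yi and Tan (2015) use pointwise linearization for composite measurement maps. Our Theorem~\ref{thm:more} also uses two familiar facts: logit shares have a unique inverse (Berry, 1994), and a small perturbation cannot shrink the support of a vector (used, for example, by L\"ammel and Shikhman, 2020). For linear systems, Lai, Li, and Mondo (2016) obtain almost-everywhere uniqueness beyond half the spark.

\section{Model}\label{sec:model}

\subsection{Demand Model}

As in the original theorem, there is one market with $J$ inside goods and an outside good. The matrix $X\in\mathbb{R}^{J\times d_X}$, with rows $X_j^\top$, holds the product characteristics and any market intercept. Tastes are $\bar\beta+\nu$, where the distribution $F(\cdot\mid\vartheta)$ of $\nu$ depends on $\vartheta\in\mathbb{R}^{d_\vartheta}$. With demand shocks $\xi\in\mathbb{R}^J$, the mean utilities are $y=X\bar\beta+\xi$ and the predicted shares are
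\begin{equation}\label{eq:shares}
\sigma_j(y,\vartheta)=\int\frac{\exp(y_j+X_j^\top\nu)}{1+\sum_{k=1}^J\exp(y_k+X_k^\top\nu)}\,dF(\nu\mid\vartheta),
\qquad j=1,\ldots,J.
\end{equation}
We write $s$ for the vector of observed shares and $d=d_X+d_\vartheta\ge1$ for the number of preference parameters.

\subsection{Sparse Demand Shocks}

Let $\|v\|_0$ count the nonzero entries of $v$, and fix an integer $K\ge0$. We call $(\bar\beta,\vartheta,\xi)$ a \emph{sparse solution} if
\[
\sigma(X\bar\beta+\xi,\vartheta)=s\qquad\text{and}\qquad\|\xi\|_0\le K.
\]
A sparse solution is \emph{locally identified} if some neighborhood of it contains no other.

The \emph{spark} of a matrix $M$ is the size of its smallest linearly dependent set of columns. Thus $\spark(M)>m$ means that any $m$ or fewer columns of $M$ are independent. Throughout, $I$ is the $J\times J$ identity matrix.

\section{Identification}\label{sec:id}

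\subsection{Identification under sparsity}

\paragraph{Simple logit.}
Without random coefficients, the shares reveal the mean utilities $\delta_j=\log s_j-\log s_0$, where $s_0$ is the outside share. Two sparse solutions then give a linear relation among a small number of columns of $[X\ I]$, which a large spark forces to be trivial.

\begin{theorem}[Logit demand; Lu and Shimizu, Theorem 1]\label{thm:logit}
If $\spark([X\ I])>d_X+2K$, then each $\delta\in\mathbb{R}^J$ has at most one representation $\delta=X\bar\beta+\xi$ with $\|\xi\|_0\le K$.
\end{theorem}

The original statement also asks that $X$ have full column rank, which the spark condition implies.

\paragraph{Random coefficients model.}
The inverted mean utilities $\delta(\vartheta)$ now depend on $\vartheta$. Their change between two nearby values of $\vartheta$ is exactly a matrix times the change in $\vartheta$, and this matrix is close to the Jacobian. Its columns can therefore be treated as extra product characteristics in the logit argument.

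\begin{theorem}[Random-coefficients demand; Lu and Shimizu, Theorem 2]\label{thm:rc}
A sparse solution $(\bar\beta_0,\vartheta_0,\xi_0)$ is locally identified under the following two conditions.
\begin{enumerate}
\item[(i)] Demand has a locally unique, continuously differentiable inverse. That is, there are open sets $U\ni\vartheta_0$ and $V\ni X\bar\beta_0+\xi_0$ and a $C^1$ map $\delta:U\to V$ such that, for $(y,\vartheta)\in V\times U$, we have $\sigma(y,\vartheta)=s$ exactly when $y=\delta(\vartheta)$.
\item[(ii)] The Jacobian $G$ of $\delta$ at $\vartheta_0$ satisfies $\spark([X\ G\ I])>d+2K$.
\end{enumerate}
\end{theorem}

Small changes to the proof give stronger conclusions and show how far the result can be pushed.

\begin{theorem}[Extensions]\label{thm:more}
Let $(\bar\beta_0,\vartheta_0,\xi_0)$ be a sparse solution at which condition~(i) holds.
\begin{enumerate}
\item[(a)] Under condition~(ii), there is an open ball $B$ around $\vartheta_0$ such that no other sparse solution has $\vartheta\in B$, whatever its $\bar\beta$ and $\xi$.
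\item[(b)] The weaker condition $\spark([X\ G\ I])>d+K$ suffices for local identification.
\item[(c)] If $\spark([X\ G\ I])=J+1$, then local identification holds if and only if $K\le J-d$.
\end{enumerate}
\end{theorem}

\begin{remark}
A matrix with $J$ rows and more than $J$ columns has spark at most $J+1$. Condition~(ii) therefore requires $K\le(J-d)/2$, whereas part~(b) can accommodate $K=J-d$. The factor of two serves to exclude distant values of $(\bar\beta,\xi)$, and it is needed for that purpose. For example, take simple logit with $J=2K\ge2$ and $X=\mathbf 1$, a column of ones, so that $\spark([X\ I])=d+2K$. If $\delta$ consists of $K$ ones and $K$ zeros, then $(\bar\beta,\xi)=(0,\delta)$ and $(\bar\beta,\xi)=(1,\delta-\mathbf 1)$ are both sparse solutions.
\end{remark}

Appendix~\ref{app:proofs} contains the three proofs.

\subsection{Comparison with the Original Proof}

Lu and Shimizu expand $\delta$ with the fixed matrix $G$. The difference between two solutions is then only approximately a null vector of $[X\ G\ I]$, while the spark condition concerns exact null vectors. To close this gap, they
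\begin{enumerate}
\item suppose that a sequence of other solutions converges to the truth;
\item rescale the differences to unit length;
\item extract a convergent subsequence, by compactness of the sphere;
\item use the fact that a limit of sparse vectors is sparse; and
\item show that the rescaled Taylor remainders tend to zero.
\end{enumerate}
Our proof has none of these steps. It compares a single solution with the truth through the exact equation~\eqref{eq:exact}. The only outside facts it uses are the one-variable mean value theorem and the continuity of determinants. It also exhibits the identifying neighborhood, which is what yields Theorem~\ref{thm:more}(a).

\section{Conclusion}\label{sec:conclusion}

Near the true parameters, identifying random-coefficients demand with sparse shocks is the same linear problem as in simple logit, with one extra column for each nonlinear parameter. This observation gives a direct proof of the theorem of Lu and Shimizu. It also separates two requirements: spark above $d+K$ excludes nearby solutions, and spark above $d+2K$ excludes every other solution with a nearby $\vartheta$. Like the original theorem, these results say nothing about solutions with $\vartheta$ far from $\vartheta_0$.

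\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Acosta, E., \& Delgado, C. (1994). Fr\'echet vs.\ Carath\'eodory. \emph{American Mathematical Monthly}, 101, 332--338.
\item Alexeev, B., Cahill, J., \& Mixon, D. G. (2012). Full spark frames. \emph{Journal of Fourier Analysis and Applications}, 18, 1167--1194.
\item Apostol, T. M. (1974). \emph{Mathematical analysis} (2nd ed.). Addison-Wesley.
\item Berry, S. (1994). Estimating discrete-choice models of product differentiation. \emph{RAND Journal of Economics}, 25, 242--262.
\item Berry, S., Levinsohn, J., \& Pakes, A. (1995). Automobile prices in market equilibrium. \emph{Econometrica}, 63, 841--890.
\item Donoho, D. L., \& Elad, M. (2003). Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization. \emph{Proceedings of the National Academy of Sciences}, 100, 2197--2202.
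\item Feliu, E., M\"uller, S., \& Regensburger, G. (2019). Characterizing injectivity of classes of maps via classes of matrices. arXiv:1901.11272.
\item Gorodnitsky, I. F., \& Rao, B. D. (1997). Sparse signal reconstruction from limited data using FOCUSS: A re-weighted minimum norm algorithm. \emph{IEEE Transactions on Signal Processing}, 45, 600--616.
\item Lai, C.-K., Li, S., \& Mondo, D. (2016). Spark-level sparsity and the $\ell_1$ tail minimization. arXiv:1610.06853.
\item L\"ammel, S., \& Shikhman, V. (2020). Critical point theory for sparse recovery. arXiv:2002.10913.
\item Lu, Z., \& Shimizu, K. (2025). Estimating discrete choice demand models with sparse market--product shocks. arXiv:2501.02381. Theorem numbers refer to the version of August 3, 2026.
\item Rothenberg, T. J. (1971). Identification in parametric models. \emph{Econometrica}, 39, 577--591.
\item Xu, W., Wang, M., Cai, J., \& Tang, A. (2013). Sparse error correction from nonlinear measurements with applications in bad data detection for power networks. \emph{IEEE Transactions on Signal Processing}, 61. arXiv:1112.6234.
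\item Yi, J., \& Tan, G. (2015). Nonlinear compressed sensing based on composite mappings and its pointwise linearization. arXiv:1506.02212.
\end{list}

\appendix
\clearpage
\noindent{\huge\bfseries Appendix}

\section{Identification Proofs}\label{app:proofs}

The proof of Theorem~\ref{thm:logit} is the standard one, also used by Lu and Shimizu. The proof of Theorem~\ref{thm:rc} relies on neither of the other two subsections.

\subsection{Proof of Theorem~\ref{thm:logit} (logit demand)}

Two representations of $\delta$ give $X(\bar\beta-\bar\beta')+(\xi-\xi')=0$. This relation involves at most $d_X+2K$ columns of $[X\ I]$, so all its coefficients vanish. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:rc} (random coefficients)}\label{app:rc}

Put $m=d+2K$. Condition~(ii) says that finitely many Gram determinants are nonzero, one for each set of at most $m$ columns of $[X\ G\ I]$. By continuity, there is an $\varepsilon>0$ such that $\spark([X\ H\ I])>m$ whenever each row of $H$ is within $\varepsilon$ of the same row of $G$. By~(i), choose an open ball $B\subset U$ around $\vartheta_0$ on which each gradient $\nabla\delta_j$ stays within $\varepsilon$ of row $j$ of $G$.

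Let $(\bar\beta,\vartheta,\xi)$ be a sparse solution in the open neighborhood $\{\vartheta\in B,\ X\bar\beta+\xi\in V\}$ of $(\bar\beta_0,\vartheta_0,\xi_0)$. The mean value theorem, applied to each $\delta_j$ on the segment from $\vartheta_0$ to $\vartheta$, gives $\delta(\vartheta)-\delta(\vartheta_0)=H(\vartheta-\vartheta_0)$, where row $j$ of $H$ is $\nabla\delta_j$ at some point of $B$. By~(i), $\delta(\vartheta)=X\bar\beta+\xi$ and $\delta(\vartheta_0)=X\bar\beta_0+\xi_0$, so
\begin{equation}\label{eq:exact}
X(\bar\beta-\bar\beta_0)+H(\vartheta_0-\vartheta)+(\xi-\xi_0)=0.
\end{equation}
This relation involves at most $d+2K=m$ columns of $[X\ H\ I]$, and these are independent. Hence $\bar\beta=\bar\beta_0$, $\vartheta=\vartheta_0$, and $\xi=\xi_0$. \hfill$\square$

\begin{remark}
The argument also works if $\delta$ is differentiable only at $\vartheta_0$. For $h=\vartheta-\vartheta_0\neq0$, take
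\[
H=G+\frac{\bigl(\delta(\vartheta)-\delta(\vartheta_0)-Gh\bigr)h^\top}{\|h\|^2},
\]
and take $H=G$ for $h=0$. Then $Hh=\delta(\vartheta)-\delta(\vartheta_0)$ and $H\to G$ as $h\to0$, which is all that was used. This is Carath\'eodory's form of the derivative (Acosta and Delgado, 1994).
\end{remark}

\subsection{Proof of Theorem~\ref{thm:more} (extensions)}

\paragraph{Part (a).}
In Appendix~\ref{app:rc}, the restriction $X\bar\beta+\xi\in V$ served only to ensure that $X\bar\beta+\xi=\delta(\vartheta)$. It can be dropped because $\sigma(\cdot,\vartheta)$ is one-to-one on $\mathbb{R}^J$. To check this, let $y\ne y'$, labeled so that $c=\max_k(y_k-y_k')>0$, and let $j$ attain the maximum. Multiply the numerator and denominator of the integrand of $\sigma_j(y,\vartheta)$ in~\eqref{eq:shares} by $e^{-c}$. The numerator becomes that of $y'$, while the denominator is strictly smaller than that of $y'$, since $e^{-c}<1$ and $y_k-c\le y_k'$ for all $k$. Thus $\sigma_j(y,\vartheta)>\sigma_j(y',\vartheta)$.

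\paragraph{Part (b).}
Repeat Appendix~\ref{app:rc} with $m=d+K$, and shrink the neighborhood by requiring $\xi_j\ne0$ whenever $\xi_{0j}\ne0$. This is an open condition that $\xi_0$ satisfies. Under it, $\xi-\xi_0$ vanishes wherever $\xi$ does, so $\|\xi-\xi_0\|_0\le K$ and~\eqref{eq:exact} involves at most $m$ columns.

\paragraph{Part (c).}
If $K\le J-d$, part~(b) applies. Otherwise, choose a set $S$ of $\min(K,J)$ products containing the support of $\xi_0$, so that $d+|S|>J$. Let $I_S$ be the corresponding columns of $I$. The $C^1$ map
\[
(\bar\beta,\vartheta,z)\longmapsto X\bar\beta+I_Sz-\delta(\vartheta),\qquad z\in\mathbb{R}^{|S|},
\]
vanishes at $(\bar\beta_0,\vartheta_0,I_S^\top\xi_0)$. Its Jacobian there, $[X\ \ {-G}\ \ I_S]$, has rank $J$ because any $J$ of its columns are independent. By the implicit function theorem, its zeros near that point form a manifold of dimension $d+|S|-J\ge1$. By~(i), distinct zeros give distinct sparse solutions $(\bar\beta,\vartheta,I_Sz)$, so local identification fails. \hfill$\square$

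\end{document}
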